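# The Sinkhorn algorithm for the TGOSPA metric can need exponentially many iterations on long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming relaxation of the trajectory generalized optimal sub-pattern assignment (TGOSPA) metric can be approximated by a recent Sinkhorn algorithm, which sweeps through the time steps and reports the cost of its current transport plan. How many iterations this takes was left open. We answer this for fixed metric parameters, $K\ge2$ ground truths, $K$ estimates, and a small error $\delta$ per target and time step. In the worst case over all time horizons, the cost of the row-normalized plan needs $K^{\Theta(1/\delta)}$ iterations, even if the regularization is tuned to $K$, $\delta$ and the horizon. The lower bound uses a horizon of length $K^{\Theta(1/\delta)}$. It comes from a period-two oscillation that already occurs with one target and one estimate. In contrast, the dual value of the same iterates reaches accuracy $\delta$ in $O(\delta^{-2}\log K)$ iterations on every horizon.

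**Index Terms.** Estimation, Multiple target tracking, Optimal transport, Iteration complexity.

## I. Introduction

Algorithms for multiple target tracking are compared by measuring the distance from their estimated trajectories to the ground truth. The TGOSPA metric [1] is such a distance, and so is its linear programming (LP) relaxation. Nevelius Wernholm, Wärnsäter and Ringh [2] write the relaxation as a multimarginal optimal transport problem, add an entropy term of weight $\varepsilon$, and derive a Sinkhorn algorithm. One iteration visits the $T$ time steps in order and takes time linear in $T$. They prove linear convergence, and leave bounds on the number of iterations as an open problem [2, Rem. 4].

Results for other Sinkhorn methods suggest a polynomial answer. With two marginals on $K$ points and bounded costs, $O(\delta^{-2}\log K)$ iterations give accuracy $\delta$; see [4], which sharpens [3]. With many marginals, polynomial bounds are known for greedy updates [5] and, on trees, for random updates [6]. In [6], the expected number of updates per marginal needed for a given average marginal error is bounded independently of the number of marginals.

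Less is known about the cyclic order used in [2]. The linear rate in [7] deteriorates exponentially with the total cost, which here grows with $T$. For quadratic problems, cyclic coordinate descent can be slower than its random counterpart by a factor quadratic in the dimension [8].

In this paper, we show that the answer depends on which number is read off from the iterates. The dual value converges at the two-marginal rate, uniformly in $T$ (Theorem 1). The transport cost, which is the estimate used in [2], does not.

To see how it fails, take one target and one estimate that are never within the cut-off distance of each other. For small $\varepsilon$ and long horizons, the cost of the row-normalized plan alternates between about $5/4$ and $3/4$ of the true value. The oscillation decays only after exponentially many iterations in $1/\varepsilon$, and we find its envelope in closed form (Theorem 2). No choice of $\varepsilon$ based on the accuracy and the problem size avoids the slowdown, and the worst-case iteration count over all horizons is $K^{\Theta(1/\delta)}$ (Theorem 3). Thus, for the transport cost, no bound can be both polynomial in $1/\delta$ and independent of $T$.

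## II. Background

This section restates the problem and the algorithm of [2] in probabilistic notation. We write $\operatorname{osc}x=\max_jx_j-\min_jx_j$, $H$ for Shannon entropy, and $\mathrm{KL}$ for relative entropy. Logarithms are natural.

### A. The Relaxed TGOSPA Problem

Fix a cut-off $c>0$, a switching penalty $\gamma>0$ and an order $p\ge1$. The $m\ge1$ ground truths are the *real rows*, and the $n\ge1$ estimates are the *real columns*. Row $m+1$ and column $n+1$ are *dummies* and are never alive. The cost $D^t_{ij}$ is $\min(\|x_i^t-y_j^t\|,c)^p$ if both $i$ and $j$ are alive at time $t$, it is $c^p/2$ if exactly one is, and it is $0$ otherwise. The $p$th power of the relaxed metric is

$$
f_{\rm opt}=\min_{W^t\ge0}\ \sum_{t=1}^T\langle D^t,W^t\rangle+\frac{\gamma^p}{2}\sum_{t=1}^{T-1}\sum_{i\le m,\,j\le n}|W^{t+1}_{ij}-W^t_{ij}|,
$$

where every real row and every real column of $W^t$ sums to one.

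Let $N=m+n$, $\bar\mu=(1,\dots,1,n)\in\mathbb R^{m+1}$, $\tilde\mu=(1,\dots,1,m)\in\mathbb R^{n+1}$, and $b=\tilde\mu/N$. A row $i$ that follows the path of columns $\mathbf j=(j_1,\dots,j_T)$ pays

$$
C=\sum_{t=1}^T\ell_t,\qquad \ell_t=D^t_{ij_t}+F_i(j_{t-1},j_t),
$$

with no $F$ term for $t=1$. For a real row, $F_i$ is $\gamma^p$ for a change between two real columns, $\gamma^p/2$ for a change to or from the dummy column, and $0$ for no change. For the dummy row, $F_i=0$.

Given a probability law $Q$ of $(i,\mathbf j)$, let $Q_t$ be the law of $j_t$. Call $Q$ *feasible* if its row marginal is $\bar\mu/N$ and $Q_t=b$ for all $t$. By [2, Thm. 1], $f_{\rm opt}$ is the minimum of $N\mathbb E_QC$ over feasible $Q$.

### B. The Sinkhorn Algorithm and Its Outputs

For column potentials $\lambda=(\lambda^1,\dots,\lambda^T)$, define

$$
Q_\lambda(i,\mathbf j)=\frac{\bar\mu_i}{NZ_i}\exp\Big(\frac1\varepsilon\sum_t(\lambda^t_{j_t}-\ell_t)\Big),
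\qquad
g(\lambda)=\sum_t\langle\tilde\mu,\lambda^t\rangle-\varepsilon\sum_i\bar\mu_i\log Z_i,
$$

where $Z_i$ is the sum of the exponential over all paths.

Algorithm 1 of [2] alternates row updates and column updates. A row update makes the transport plan equal to $NQ_\lambda$. The following column update at time $t$ is

$$
\lambda^t_j\leftarrow\lambda^t_j+\varepsilon\log\big(b_j/Q_\lambda(j_t=j)\big).\tag{1}
$$

The algorithm starts at $\lambda=0$, and one *iteration* performs (1) for $t=1,\dots,T$. With $\lambda$ the potentials after $k$ iterations, we consider three outputs:

- $\tilde f_k$, the cost of the plan directly after the last column update;
- $f_k=N\mathbb E_{Q_\lambda}C$, the cost after the next row update;
- $g_k=g(\lambda)$, the dual value, which one forward pass computes.

For every $Q$ with row marginal $\bar\mu/N$, expanding the relative entropy gives

$$
N\mathbb E_QC-\varepsilon NH_Q(\mathbf j\mid i)=g(\lambda)+\varepsilon N\,\mathrm{KL}(Q\|Q_\lambda)+N\sum_t\langle\lambda^t,Q_t-b\rangle.\tag{2}
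$$

Up to a constant, the regularized problem in [2] minimizes the left-hand side over feasible $Q$. By [2, Prop. 1], its solution has the form $Q^*=Q_{\lambda^*}$. Writing $g^*=g(\lambda^*)$, we get from (2) that

$$
g^*-g(\lambda)=\varepsilon N\,\mathrm{KL}(Q^*\|Q_\lambda),\qquad 0\le f_{\rm opt}-g^*\le\varepsilon NT\log(n+1).\tag{3}
$$

## III. Upper Bounds on the Number of Iterations

In this section, we bound the errors of $g_k$ and $f_k$ for arbitrary scenarios. The use of Pinsker's inequality and of a quadratic recursion follows [3], [4]. The additional ingredient is Proposition 1, which controls the dual gap by the errors seen *during* a sweep rather than at its end.

### A. Progress in One Iteration

Put $\Lambda=c^p+2\gamma^p+\varepsilon\log N$. Changing $j_t$ alone changes $C$ by at most $c^p+2\gamma^p$, and the entries of $b$ differ by a factor of at most $m$. Hence (1) always produces a vector with $\operatorname{osc}\lambda^t\le\Lambda$. The same bound holds for $\lambda^*$, which is a fixed point of (1).

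Fix an iteration $k$. Let $Q^0$ be the law $Q_\lambda$ at its start, $P^t$ the law directly after the column update at time $t$, and $Q^t$ the law after the next row update. Set

$$
e_t=\|P^t-Q^{t-1}\|_1+\|Q^t-P^t\|_1,\qquad \bar e_k=\frac1T\sum_te_t,\qquad \Delta_k=\frac{g^*-g_k}{NT}.
$$

Then $\|Q^t-Q^{t-1}\|_1\le e_t$ and $\|Q^t_t-b\|_1\le e_t$. The update at time $t$ multiplies $Z_i$ by $NP^t(i)/\bar\mu_i$. It therefore increases $g$ by

$$
\varepsilon N\big[\mathrm{KL}(P^t\|Q^{t-1})+\mathrm{KL}(Q^t\|P^t)\big]\ge\varepsilon Ne_t^2/4,
$$

by Pinsker's inequality. Summing over $t$ yields

$$
\Delta_{k-1}-\Delta_k\ge\varepsilon\bar e_k^2/4.\tag{4}
$$

**Proposition 1.** *For every $k\ge1$, $\Delta_k\le3\Lambda\bar e_k$.*

*Proof.* Let $\lambda$ be the potentials at the end of iteration $k$. Define $A_0=1$ and

$$
A_t(i,j_t)=\sum_{j_1,\dots,j_{t-1}}\exp\Big(\frac1\varepsilon\sum_{s\le t}(\lambda^s_{j_s}-\ell_s)\Big).
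$$

Define also the probability kernels

$$
\pi_t(j_{t-1}\mid i,j_t)=\frac{A_{t-1}(i,j_{t-1})\,e^{(\lambda^t_{j_t}-\ell_t)/\varepsilon}}{A_t(i,j_t)},\qquad \pi_{T+1}(j_T\mid i)=\frac{A_T(i,j_T)}{Z_i},
$$

where $\pi_1\equiv1$. Let $A_t^*$, $\pi_t^*$ and $Z_i^*$ be the same objects for $\lambda^*$.

The potentials $\lambda^1,\dots,\lambda^t$ do not change after step $t$ of the iteration. Thus $\pi_t$ is a conditional law of $Q^t$, and $\pi_{T+1}$ is one of $Q^T$. Since relative entropy is non-negative,

$$
0\le\varepsilon\sum_{t=1}^T\mathbb E_{Q^t}\log\frac{\pi_t}{\pi^*_t}+\varepsilon\,\mathbb E_{Q^T}\log\frac{\pi_{T+1}}{\pi^*_{T+1}}.
$$

With $\varphi_t=\varepsilon\log(A_t/A_t^*)$, the right-hand side equals

$$
\sum_{t=2}^T\big(\mathbb E_{Q^t}-\mathbb E_{Q^{t-1}}\big)\varphi_{t-1}+\sum_{t=1}^T\langle\lambda^t-\lambda^{*t},Q_t^t-b\rangle+\frac{g_k-g^*}{N}.
$$

For fixed $i$, we have $\operatorname{osc}\big(\varepsilon\log A_t(i,\cdot)\big)\le\Lambda+c^p+\gamma^p\le2\Lambda$, and likewise for $A_t^*$. So $\operatorname{osc}\varphi_t(i,\cdot)\le4\Lambda$. All $Q^t$ have the same row marginal, and hence the $t$th term of the first sum is at most $2\Lambda e_t$. The $t$th term of the second sum is at most $\Lambda e_t$. ∎

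### B. Error Bounds for the Dual Value and the Transport Cost

**Theorem 1.** *For every scenario, every $\varepsilon>0$ and every $k\ge1$,*

$$
0\le\frac{f_{\rm opt}-g_k}{NT}\le\varepsilon\log(n+1)+\frac{38\Lambda^2}{\varepsilon k}.\tag{5}
$$

*With $\xi=\min(T,e^{\gamma^p/\varepsilon})$ and $k\ge2$,*

$$
\frac{|f_k-f_{\rm opt}|}{NT}\le\varepsilon\log(n+1)+\frac{44\,\xi\Lambda^2}{\varepsilon\sqrt{k-1}}.\tag{6}
$$

*Moreover, $f_k$ and $\tilde f_k$ both converge to $N\mathbb E_{Q^*}C$.*

*Proof.* Leaving everything unassigned shows that $g^*\le f_{\rm opt}\le c^pNT/2$. Since $g_0\ge-\varepsilon NT\log(n+1)$, we have $\Delta_0\le\Lambda$. By (4) and Proposition 1,

$$
\Delta_{k-1}\ge\Delta_k+\alpha\Delta_k^2,\qquad \alpha=\varepsilon/(36\Lambda^2).
$$

If $\Delta_k>0$, this gives $1/\Delta_k-1/\Delta_{k-1}\ge\alpha/(1+\alpha\Lambda)$. As $\alpha\Lambda\le1/(36\log2)$, we obtain $\Delta_k\le38\Lambda^2/(\varepsilon k)$, and (5) follows from (3). The convergence claim follows from (3) and (4).

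Now let $s>t$. Under both $Q^s$ and $Q^{s-1}$, the path before time $s$ is generated from $(i,j_s)$ by the kernels $\pi_s,\dots,\pi_2$. These satisfy

$$
\pi_s(j\mid i,l)\ge e^{-\gamma^p/\varepsilon}\,\frac{A_{s-1}(i,j)}{\sum_{j'}A_{s-1}(i,j')},
$$

and the right-hand side does not depend on $l$. Each kernel therefore contracts $\ell_1$ distances within a row by the factor $1-e^{-\gamma^p/\varepsilon}$. Consequently,

$$
\sum_t\|Q^T_t-b\|_1\le\sum_t\sum_{s\ge t}(1-e^{-\gamma^p/\varepsilon})^{s-t}e_s\le\xi T\bar e_k.
$$

Applying (2) with $Q=Q^T=Q_\lambda$, followed by (3) and Proposition 1, gives

$$
\frac{|f_k-f_{\rm opt}|}{NT}\le\varepsilon\log(n+1)+(3+\xi/2)\Lambda\bar e_k.
$$

Finally, $\xi\ge1$ and $\bar e_k^2\le4\Delta_{k-1}/\varepsilon\le152\Lambda^2/(\varepsilon^2(k-1))$, which proves (6). ∎

## IV. An Oscillating Example and a Lower Bound

In this section, we show that an exponential factor in (6) is unavoidable. We reduce a symmetric scenario to a scalar recursion, solve the recursion away from the ends of the time interval, and bound the influence of the ends. We then show that tuning $\varepsilon$ does not help.

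### A. Equidistant Scenarios

Let $m=n=K$, with all trajectories stationary and always alive. The *equidistant scenario with saving* $a\in[0,c^p)$ has $D^t_{ij}=c^p-a$ for all real $i,j$. In Euclidean $\mathbb R^4$, it is realized by placing the ground truths and the estimates on two circles around the origin in orthogonal planes. The saving is at most $aK$ per time step, and a fixed perfect matching attains this, so $f_{\rm opt}=KT(c^p-a)$.

Assume that

$$
\varepsilon\log(4K)\le\tfrac12\min(c^p,\gamma^p),\tag{7}
$$

and set

$$
\nu=1+(K-1)e^{-\gamma^p/\varepsilon},\qquad a=\varepsilon\log(K/\nu),\qquad \kappa=e^{-(\gamma^p-a)/(2\varepsilon)}.\tag{8}
$$

Then $0\le a\le\varepsilon\log K$, $\kappa\le1/4$, and $\kappa\le e^{-\gamma^p/(4\varepsilon)}$. For $K=1$ we have $a=0$, so the scenario is one target and one estimate at distance at least $c$.

By symmetry, all real columns have equal potentials throughout the algorithm. Let $r_t$ be the odds, under $Q_\lambda$, that the dummy row is in a real column at time $t$. Initially every $r_t$ equals $\hat r_0=Ke^{-c^p/(2\varepsilon)}\le1/4$.

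For a real row, each real column has weight $r_t/\nu$ relative to the dummy column. Summing over the columns used during a run of $l$ consecutive assigned steps gives a factor $K\nu^{l-1}$. The assigned/unassigned status is therefore a two-state chain. It has weight $r_t$ for being assigned at time $t$, weight $\kappa$ for each change of status, and weight $e^{a/(2\varepsilon)}$ for being assigned at either end. The odds of being assigned at time $t$ are $L_tr_tR_t$, where

$$
L_{t+1}=\psi(r_tL_t),\qquad R_{t-1}=\psi(r_tR_t),\qquad \psi(z)=\frac{z+\kappa}{1+\kappa z},
$$

and $L_1=R_T=e^{a/(2\varepsilon)}$. All these messages lie in $[\kappa,1/\kappa]$.

Let $u_t$ and $v_t$ be the probabilities that a real row and the dummy row, respectively, are in a real column. Update (1) multiplies $r_t$ by $(2-u_t-v_t)/(u_t+v_t)$. That is,

$$
r_t\leftarrow U(r_t,L_tR_t),\qquad U(r,G)=\frac{2+r+rG}{1+G+2rG}.\tag{9}
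$$

Here $L_t$ depends on the values already updated in the current iteration, and $R_t$ on the old ones. The following properties are immediate from the formulas.

- **(P1)** $\psi(1/z)=1/\psi(z)$ and $U(1/r,1/G)=1/U(r,G)$.
- **(P2)** $U(r,1)=1$, $U$ decreases in $G$, and $G\,U(r,G)$ increases in $G$.
- **(P3)** $0<\psi'\le1$, and $\log\psi$ and $\log U$ are 1-Lipschitz in the logarithm of each argument.

### B. The Time-Invariant Recursion

For $r>0$, let $\beta(r)$ be the positive fixed point of $z\mapsto\psi(rz)$. It is determined by

$$
r=\frac{1-\kappa/\beta}{1-\kappa\beta},\qquad \kappa<\beta<1/\kappa.\tag{10}
$$

Thus $\beta$ is increasing and $\beta(1/r)=1/\beta(r)$. The time-invariant version of (9) is

$$
\hat r_k=U\big(\hat r_{k-1},\,\beta(\hat r_k)\beta(\hat r_{k-1})\big).\tag{11}
$$

By (P2), this equation has exactly one solution $\hat r_k$, and $\hat r_k$ and $\hat r_{k-1}$ lie on opposite sides of $1$. So $\hat r_k<1$ for even $k$, and $\hat r_k>1$ for odd $k$. Put $\rho_k=\min(\hat r_k,1/\hat r_k)$ and $\beta_k=\beta(\rho_k)<1$.

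**Proposition 2.** *For $1\le k\le1/\kappa$, with absolute implied constants,*

$$
1-\rho_k=\Theta(1/k),\qquad \beta_k=\tanh(2\kappa k)+O\big(\kappa\log(k+1)\big).
$$

*Proof.* By (P1), equation (11) reads $1/\rho_k=U(\rho_{k-1},\beta_{k-1}/\beta_k)$. Solving for the second argument, and using (10), we find

$$
1-\frac{\beta_{k-1}}{\beta_k}=\frac{2(1+\rho_{k-1})(1-\rho_k)}{1+\rho_{k-1}+\rho_{k-1}(1-\rho_k)},\qquad
1-\rho_k=\frac{\kappa(1-\beta_k^2)}{\beta_k(1-\kappa\beta_k)}.\tag{12}
$$

Hence

$$
\beta_k-\beta_{k-1}=2\kappa\theta_k(1-\beta_k^2),\qquad
\frac1{\theta_k}=(1-\kappa\beta_k)\Big(1+\frac{\rho_{k-1}(1-\rho_k)}{1+\rho_{k-1}}\Big)\in\Big[\frac34,\frac32\Big].\tag{13}
$$

From $\beta_0\le\hat r_0\beta_0+\kappa$, we get $\kappa<\beta_0\le4\kappa/3\le1/3$. By (13), $1-\beta_{k-1}\le(1+6\kappa)(1-\beta_k)$, so $1-\beta_k\ge\frac23e^{-6}$ for $k\le1/\kappa$. In this range, every increment in (13) is $\Theta(\kappa)$. Thus $\beta_k=\Theta(\kappa k)$, and (12) gives $1-\rho_k=\Theta(1/k)$.

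It follows that $\theta_k=1+O(1/k)$. By the mean value theorem and $\kappa\le1/k$,

$$
\operatorname{artanh}\beta_k-\operatorname{artanh}\beta_{k-1}=2\kappa\big(1+O(1/k)\big).
$$

Summing these increments completes the proof. ∎

### C. Finite Horizons

Next, we show that the actual iterates follow (11), except near the two ends.

**Proposition 3.** *After $k$ iterations, where $1\le k\le1/\kappa$, let $d_t$ be the largest of $|\log(r_t/\hat r_k)|$, $|\log(L_t/\beta(\hat r_k))|$ and $|\log(R_t/\beta(\hat r_k))|$. Then, with an absolute implied constant,*

$$
\sum_{t=1}^T\min(1,d_t)=O\big(k^2\log(1/\kappa)\big).
$$

*Proof.* Let $\zeta=\max(1/4,\rho_0,\dots,\rho_k)^{1/2}$, so that $1-\zeta=\Omega(1/k)$. Set

$$
\omega_t=\zeta^{\min(t-1,T-t)},\qquad \Gamma=\frac{2}{\kappa^2(1-\zeta)}.
$$

We use the following stability estimate. Suppose that $z_t$, $z^*$ and the values of a map $\Psi$ lie in $[\kappa,1/\kappa]$, and that for some $E\ge1$,

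$$
|\Psi(z)-z^*|\le\zeta^2|z-z^*|,\qquad |\log z_{t+1}-\log\Psi(z_t)|\le E\omega_t.
$$

Then

$$
|\log(z_t/z^*)|\le\Gamma E\omega_t.\tag{14}
$$

Indeed, $y_t=|z_t-z^*|/\omega_t$ satisfies $y_1\le1/\kappa$ and $y_{t+1}\le\zeta y_t+2E/\kappa$. Hence $y_t\le2E/(\kappa(1-\zeta))$, and passing to logarithms costs a factor $1/\kappa$. The estimate also holds with time reversed.

Assume that $|\log(r_t/\hat r_{l-1})|\le E\omega_t$ for all $t$ before iteration $l\le k$. For $l=1$, this holds with $E=1$.

For the backward messages, take $\Psi(z)=\psi(\hat r_{l-1}z)$ and $z^*=\beta(\hat r_{l-1})$. If $\hat r_{l-1}<1$, the hypotheses of (14) follow from (P3). Otherwise they hold for the reciprocals, by (P1). In either case, $|\log(R_t/\beta(\hat r_{l-1}))|\le\Gamma E\omega_t$.

The new forward messages satisfy $L_{t+1}=\psi(L_tU(r_t,L_tR_t))$, with the old $r_t$ and $R_t$. Take

$$
\Psi(z)=\psi\big(z\,U(\hat r_{l-1},z\beta(\hat r_{l-1}))\big),\qquad z^*=\beta(\hat r_l).
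$$

By (11) and (P2), $\Psi$ is increasing, it fixes $z^*$, and $\Psi(z)$ lies between $z^*$ and $\psi(\hat r_lz)$. Thus $|\Psi(z)-z^*|\le\hat r_l|z-z^*|$. If $\hat r_l<1$, this is the required contraction, and otherwise we again pass to reciprocals. By (P3), estimate (14) applies with $(1+\Gamma)E$ in place of $E$.

Inserting both message bounds in (9) shows that the new values satisfy $|\log(r_t/\hat r_l)|\le(1+\Gamma)^2E\omega_t$. After $k$ iterations and one more backward estimate,

$$
d_t\le(1+\Gamma)^{2k+1}\omega_t\le e^{O(k\log(1/\kappa))}\,\omega_t,
$$

because $\Gamma=O(\kappa^{-3})$. This bound is below $1$ at distance $O(k^2\log(1/\kappa))$ from the ends. Beyond that distance, it sums to $O(1/(1-\zeta))=O(k)$. ∎

**Theorem 2.** *Let $K\ge1$, assume (7), and run the algorithm on the equidistant scenario given by (8). For $1\le k\le1/\kappa$, put*

$$
S_k=\frac1{\cosh(4\kappa k)},\qquad \mathcal E=\frac{\log(k+1)}k+\frac{k^2\log(1/\kappa)}T+\frac{\varepsilon\log K}{c^p}.
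$$

*Then*

$$
\frac{f_k-f_{\rm opt}}{c^pKT}=(-1)^{k+1}\frac{S_k}4+O(\mathcal E),\tag{15}
$$

*and, for even $k$,*

$$
\frac{\tilde f_k-f_{\rm opt}}{c^pKT}\le\frac14-\frac{3S_k}8+O(\mathcal E).\tag{16}
$$

*The implied constants depend only on $\gamma^p/c^p$.*

*Proof.* The probabilities $u_t$ and $v_t$ are Lipschitz functions of the logarithms of $r_t$, $L_t$ and $R_t$. In the time-invariant state, their odds are $\hat r_k\beta(\hat r_k)^2$ and $\hat r_k$. Since $(1-\tanh^2x)/(1+\tanh^2x)=1/\cosh2x$, Propositions 2 and 3 give the time averages

$$
\bar u=\frac{1+(-1)^{k+1}S_k}2+O(\mathcal E),\qquad \bar v=\frac12+O(\mathcal E).
$$

In the time-invariant state, a real row changes status with probability $2\kappa z/(1+z^2+2\kappa z)\le\kappa$, where $z=\hat r_k\beta(\hat r_k)$. The probability of a change is also Lipschitz in the logarithms of the adjacent odds and messages, so its actual time average is $O(\mathcal E)$. A change between two real columns has probability at most $(\nu-1)/\nu\le\kappa^2$. Switching therefore costs $O(\gamma^pKT\mathcal E)$ in total.

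Consider a plan with these conditional path laws, mass $w$ in each real row, and mass $K(2-w)$ in the dummy row. Its cost is

$$
c^pKT\Big(\frac{w(1+\bar u)+(2-w)\bar v}2+O(\mathcal E)\Big).\tag{17}
$$

Taking $w=1$ and using $f_{\rm opt}=c^pKT(1+O(\mathcal E))$ gives (15).

For $\tilde f_k$, we have

$$
w=\frac u{u+v}+\frac{1-u}{2-u-v},
$$

where $u,v$ are the values of $u_T,v_T$ before the last column update. Both terms are at most $1$, and one of them is at most $1/2$. So $w\le3/2$. For even $k$, the main term in (17) is $\frac12+w(2-S_k)/4$, and (16) follows. ∎

**Remark 1.** For $K=1$, we have $\kappa=e^{-\gamma^p/(2\varepsilon)}$ and $f_{\rm opt}=c^pT$. In the range $1\ll k\ll e^{\gamma^p/(2\varepsilon)}$ and $T\gg k^2\gamma^p/\varepsilon$, the relative error of $f_k$ alternates between about $+25\%$ and $-25\%$. The potentials are nearly correct at most time steps, with $|\log r_t|$ of order $1/k$. However, a real row rarely switches, so it accumulates this small bias over many steps and moves almost entirely to one status. The next sweep reverses the bias.

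### D. No Choice of Regularization Avoids the Slowdown

Theorem 2 leaves two ways out: a large $\varepsilon$, or an $\varepsilon$ so small that the effect of the ends covers the whole horizon. The first produces a bias.

**Proposition 4.** *Let $K\ge2$, $T\ge8$, $\varepsilon>0$, and $a=\frac12\min(c^p,\gamma^p,\varepsilon\log K)$. On the equidistant scenario with saving $a$,*

$$
N\mathbb E_{Q^*}C-f_{\rm opt}\ge aKT/100.
$$

*Proof.* Under $Q^*$, let $v$ be the expected fraction of time that the dummy row spends in real columns. Let $sT$ be the expected number of column changes of a real row, averaged over the real rows. By feasibility,

$$
N\mathbb E_{Q^*}C-f_{\rm opt}\ge KT(av+\gamma^ps/2)\ge aKT(v+s).
$$

With $h$ the binary entropy, the chain rule and concavity give

$$
NH_{Q^*}(\mathbf j\mid i)\le KT\big(h(v)+h(s)+(v+s)\log K\big)+K\log(K+1).
$$

Compare $Q^*$ with the feasible law in which the real rows are never assigned and the dummy row picks independent uniform real columns. That law has cost $f_{\rm opt}+aKT$ and $NH(\mathbf j\mid i)=KT\log K$. Optimality of $Q^*$ implies

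$$
h(v)+h(s)+(v+s)\log K\ge\tfrac12\log K-\tfrac1T\log(K+1)\ge\tfrac14\log K.
$$

Since $2h(1/100)<0.113<0.23\log2$, we must have $\max(v,s)>1/100$. ∎

The second way out fails because the potentials may move by only $O(\varepsilon)$ per iteration. This effect is known for two marginals; see, e.g., [9]. We need a version that holds for every $T$.

**Proposition 5.** *There is an $\varepsilon_0=\varepsilon_0(c,\gamma,p)>0$ with the following property. For all $K\ge2$ and $T\ge1$, there is a scenario in $\mathbb R^4$ with $m=n=K$ such that*

$$
\max(f_k,\tilde f_k)\le f_{\rm opt}-c^pKT/6
$$

*whenever $\varepsilon\le\min(\varepsilon_0,1/K)$ and $1\le k\le c^p/(10\varepsilon)$.*

*Proof.* Start from the equidistant scenario with $D^t_{ij}=c^p/8$. Keep $K'=\lfloor K/2\rfloor$ *near* estimates in place, and move the remaining *far* estimates to distance at least $c$ from all ground truths. Then

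$$
f_{\rm opt}=c^pT(K'/8+K-K').
$$

Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $T$ and in $K\le1/\varepsilon$.

Let $x_t$, $y_t$ and $1$ be the weights that the dummy row gives to a near column, a far column and the dummy column. A real row gives them the weights $x_te^{7c^p/(8\varepsilon)}$, $y_t$ and $1$. Initially, $x_t=y_t=e^{-c^p/(2\varepsilon)}$. Suppose that, for all $t$,

$$
e^{-3c^p/(4\varepsilon)}\le x_t\le e^{-c^p/(2\varepsilon)},\qquad y_t\le2/K.\tag{18}
$$

Then a real row gives every near column a weight of at least $V=e^{c^p/(8\varepsilon)}$.

Consider a path of a real row that visits a given non-near column, of weight $z$, at time $t$. Take the maximal interval around $t$ spent outside the near columns, and let $l$ be its length. On this interval, replace the path by an adjacent near column, or by column $1$ if the interval is the whole horizon. By the triangle inequality for $F_i$, the switching cost does not increase. The weight of the path thus grows by a factor of at least $V^l/z$. For each $l$, an image has at most $lK^{l-1}$ preimages. The visit therefore has probability at most

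$$
z\sum_{l\ge1}lK^{l-1}V^{-l}=O(z/V).
$$

Put $Y=1+K'x_t+(K-K')y_t\in[1,3]$. At time $t$, a near column, a far column and the dummy column have masses $K/K'$, $Ky_t/Y$ and $K/Y$, each up to a factor $1+o(1)$. Update (1) hence sets $y_t=(1+o(1))/K$ and multiplies $x_t$ by

$$
(1+o(1))\frac{K'}{KY}\in\Big[\frac1{10},1\Big].
$$

Since $4\log10<10$, induction shows that (18) holds throughout the first $\lfloor c^p/(10\varepsilon)\rfloor$ iterations.

A change between two near columns has probability at most $Ke^{-\gamma^p/\varepsilon}=o(1)$. This follows by exchanging the two columns in the remainder of the path. Per unit mass and time step, a real row therefore costs $c^p/8+o(1)$, and the dummy row costs

$$
\frac{c^p}2\cdot\frac{K-K'}{2K-K'}+o(1).
$$

The total real mass and the dummy mass are $K$ and $K$ for $f_k$. For $\tilde f_k$, they are $K'+o(K)$ and $2K-K'+o(K)$. Both costs are thus at most $c^pT\big(K/8+(K-K')/2+o(K)\big)$. This is below $f_{\rm opt}$ by at least $c^pKT(3/16-o(1))$. ∎

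We can now determine the iteration complexity. Let $k^*(\delta,K,T)$ be the least $k$ for which some $\varepsilon>0$ guarantees

$$
|f_l-f_{\rm opt}|\le\delta KT\quad\text{for all }l\ge k
$$

on every scenario in Euclidean $\mathbb R^4$ with $m=n=K$ and horizon $T$. Thus $\varepsilon$ may depend on everything except the trajectories. Define $\tilde k^*$ and $k^*_{\rm dual}$ in the same way from $\tilde f_l$ and $g_l$.

**Theorem 3.** *Fix $c$, $\gamma$ and $p$. There are constants $\delta_0,C_1,C_2,C_3>0$ such that, for all $0<\delta\le\delta_0$ and $K\ge2$,*

$$
K^{C_1/\delta}\le\sup_Tk^*(\delta,K,T)\le K^{C_2/\delta},
\qquad
\sup_Tk^*_{\rm dual}(\delta,K,T)\le C_3\frac{\log K}{\delta^2}.
$$

*The lower bound holds already at a horizon $T=K^{\Theta(1/\delta)}$, and it also holds for $\tilde k^*$.*

*Proof.* For the upper bounds, take $\varepsilon=\delta/(4\log(K+1))$ in Theorem 1. Then $\Lambda=O(1)$ and $\xi\le(K+1)^{4\gamma^p/\delta}$. The first terms in (5) and (6) contribute $\delta KT/2$ to the errors. The second terms contribute at most as much after $O(\delta^{-2}\log K)$ and $O(\xi^2\delta^{-4}\log^2K)$ iterations, respectively.

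For the lower bound, let $k$ be the largest even integer not exceeding $\frac1{10}K^{\gamma^p/(800\delta)}$, and let $T=k^5$. For small $\delta_0$, we have $k\ge K$, and $k$ exceeds any prescribed constant. We show that every $\varepsilon$ fails on some scenario at some iteration $l\ge k$, for both $f_l$ and $\tilde f_l$.

*Case 1: $\varepsilon\log K>200\delta$.* For small $\delta_0$, the saving in Proposition 4 exceeds $100\delta$. By Theorem 1, both errors converge to a limit larger than $\delta KT$.

*Case 2: $\varepsilon\le k^{-2}$.* Proposition 5 applies at iteration $k$ and gives errors of at least $c^pKT/6>\delta KT$.

*Case 3: $k^{-2}<\varepsilon\le200\delta/\log K$.* Now $\varepsilon\log(4K)\le600\delta$, so (7) holds. In Theorem 2,

$$
\kappa\le e^{-\gamma^p/(4\varepsilon)}\le K^{-\gamma^p/(800\delta)}\le\frac1{10k},
$$

and hence $S_k\ge1/\cosh(0.4)>0.92$. Also, $\log(1/\kappa)\le\gamma^pk^2/2$, so $\mathcal E=O(\delta+k^{-1}\log k)$. For small $\delta_0$, (15) and (16) show that both errors at iteration $k$ are at least $c^pKT/12>\delta KT$. ∎

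**Remark 2.** Long horizons are necessary for the lower bound, since $\xi\le T$ in (6). The results therefore do not contradict the experiments in [2]. They do show that the iteration count for the transport cost can exceed $T^{1/5}$, so it has no bound that is polynomial in $1/\delta$, $K$ and $\log T$.

## V. Conclusions

For fixed metric parameters and in the worst case over all horizons, the cost of the row-normalized Sinkhorn plan needs $K^{\Theta(1/\delta)}$ iterations to approximate the relaxed TGOSPA value within $\delta$ per target and time step. The obstruction lies in reading off the transport cost at the end of a sweep. The dual value of the same iterates is always a valid lower bound and needs only $O(\delta^{-2}\log K)$ iterations, which makes it the safer output for long scenarios. The exact dependence of the iteration count on $T$ for shorter horizons remains open.

## References

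[1] Á. F. García-Fernández, A. S. Rahmathullah, and L. Svensson, "A metric on the space of finite sets of trajectories for evaluation of multi-target tracking algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] V. Nevelius Wernholm, A. Wärnsäter, and A. Ringh, "Fast computation of the TGOSPA metric for multiple target tracking via unbalanced optimal transport," arXiv:2503.09449, 2025.

[3] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," in *Proc. NeurIPS*, 2017.

[4] P. Dvurechensky, A. Gasnikov, and A. Kroshnin, "Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm," in *Proc. ICML*, 2018.

[5] T. Lin, N. Ho, M. Cuturi, and M. I. Jordan, "On the complexity of approximating multimarginal optimal transport," *J. Mach. Learn. Res.*, vol. 23, 2022.

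[6] J. Fan, I. Haasler, J. Karlsson, and Y. Chen, "On the complexity of the optimal transport problem with graph-structured cost," in *Proc. AISTATS*, 2022.

[7] G. Carlier, "On the linear convergence of the multimarginal Sinkhorn algorithm," *SIAM J. Optim.*, vol. 32, 2022.

[8] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021.

[9] G. Wang, "Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization," arXiv:2607.00665, 2026.
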